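# Derandomized novelty detection with vanishing loss of discoveries via tournament e-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-conformal novelty detection controls the false discovery rate (FDR), but its findings depend on a random data split. Bashari et al. (2023) stabilized them by averaging e-values across splits. We show that averaging can erase every discovery, even when it is followed by the closed or conditionally calibrated eBH filter. We then extend their validity theorem to arbitrary data-driven rules for combining splits. The new e-values count losses and draws in comparisons between each test point and the reference points. They control the FDR in finite samples and require no refitting for individual test points. We also prove that derandomization can be nearly free. For every learner and every data set with sufficiently many discoveries, and for most values of one tuning parameter, a voting rule returns an almost deterministic set. This set is nearly as large as the average output of a single split at nearly the same FDR level.

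## 1 Introduction

### 1.1 Background and motivation

Novelty detection asks which points of a test sample do not come from the distribution of a reference sample. Split-conformal inference answers this without parametric assumptions. A model is trained on part of the reference sample, the other part converts its scores into p-values, and the Benjamini–Hochberg (BH) filter controls the FDR (Bates et al., 2023; Marandon et al., 2024). Two analysts who draw different splits may, however, report different outliers.

Bashari, Epstein, Romano and Sesia (2023) attach an e-value to each test point in each split. Their main theorem shows that averages of these e-values can be passed to the eBH filter of Wang and Ramdas (2022) with FDR control. It covers only linear aggregation and gives no guarantee of power. These limitations are related: a point found in half of the splits keeps half of its evidence, even if inliers are almost never found that often. Those authors identify the resulting loss of findings as a drawback of their method.

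### 1.2 Main contributions

We relabel each reference point in turn as a test point and repeat the aggregation, using models whose training subset already excludes that point. This measures how often the aggregation rule flags inliers. It leads to three results.

1. **Validity for any aggregation rule.** Theorem 3.2 turns these repetitions into e-values that are valid in finite samples. It implies the fixed-weight theorem of Bashari et al. and the validity of the full-conformal e-values of Lee, Popov and Ren (2025, Theorem 1). It also permits voting, stacking, and weights learned from all the runs.
2. **Vanishing loss.** Theorem 4.2 shows that a voting rule is stable and retains a fraction $1-O(\varepsilon)$ of the number of discoveries made by one split at level $(1-O(\varepsilon))\alpha$. The guarantee is conditional on the data and assumes neither stability nor consistency of the learner.
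3. **Separation.** Proposition 4.4 gives a model in which one split has power at least $0.4$ and our e-values have power tending to one. Averaged e-values make no discoveries there, with or without closure or conditional calibration.

### 1.3 Related work

Derandomization by averaged e-values was developed for knockoffs by Ren and Barber (2024). The eBH filter has since been uniformly improved by conditional calibration (Lee and Ren, 2024) and by closure (Xu et al., 2025).

The closest methods in purpose are those of Lee, Popov and Ren (2025), Bai and Jin (2024) and Huo et al. (2025). They allow data-driven scores by training symmetrically in the reference points and the test points being scored. This either hides from the learner which of those points are known inliers, or requires separate fits for individual test points. The latter two methods also use random pruning in general. We know of no earlier conformal derandomization method guaranteed to nearly match the number of single-split discoveries for arbitrary learners.

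Our validity proof builds on the tournament argument for the jackknife+ (Barber et al., 2021), which rests on Landau (1953) and was extended by Bhattacharyya, Zhang and Barber (2026). We adapt the resampling coupling of Kim, Xu and Barber (2020). The role of convex calibrators is known from Wang (2024). The preprint *Jackknife+: new insights, extensions and merging* (2026) applies Landau's bound to the jackknife+ p-value, counting ties as losses. The case of our inequality without draws should therefore be regarded as known. Our addition is to create draws deliberately and account for them separately, which removes the factor of two associated with tournaments.

The power analysis uses the stability of bagging (Soloff, Barber and Willett, 2024), selection frequencies (Meinshausen and Bühlmann, 2010), pairwise independent hashing (Carter and Wegman, 1979), and the idea that most cutoffs give replicable decisions (Impagliazzo et al., 2022). Resampling-based conformal anomaly detectors were studied empirically by Hennhöfer and Preisach (2024).

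## 2 Relevant technical background

### 2.1 Notation and problem setup

The reference points $X_i$ are indexed by $\mathcal D=\{1,\dots,n\}$, and the test points by $\mathcal D_{\rm test}=\{n+1,\dots,N\}$, where $N=n+m$. The set $\mathcal H_0\subseteq\mathcal D_{\rm test}$ indexes the test inliers. Observations lie in a Euclidean space and are distinct, which can be arranged by appending an independent uniform coordinate. We write $\mathcal X$ for the unordered set of all $N$ observations. The FDR of a rejection set $\mathcal R$ is $\mathbb E[|\mathcal R\cap\mathcal H_0|/\max(1,|\mathcal R|)]$.

A *run* is a pair $(T,\omega)$, drawn independently of the data. Here $T$ is a uniformly random subset of $\mathcal D$ of size $n_{\rm train}<n$, and $\omega$ is an independent seed. The calibration set $\mathcal D_{\rm cal}=\mathcal D\setminus T$ has size $n_{\rm cal}$, and $\kappa=n/n_{\rm cal}$. Points outside $T$ are *held out*. A learner $\mathcal A$ produces a score function
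$$S=\mathcal A(\{X_i\}_{i\in T},\mathcal X,\omega).$$
This covers one-class classifiers, which ignore $\mathcal X$, and AdaDetect (Marandon et al., 2024). All maps are assumed measurable.

### 2.2 Review of FDR control with averaged conformal e-values

Given nonnegative $(e_j)$ and $\alpha\in(0,1)$, the eBH filter finds the largest $k\ge1$ such that at least $k$ values reach $m/(\alpha k)$, and rejects those hypotheses. It rejects nothing if no such $k$ exists. Every rejected $j$ has $1/|\mathcal R|\le\alpha e_j/m$, so
$$\mathrm{FDR}\le\frac{\alpha}{m}\sum_{j\in\mathcal H_0}\mathbb E[e_j].\tag{1}$$

In one run, let $V(t)$ and $R(t)$ count the calibration and test scores that are at least $t$. Fix $\alpha_{\rm bh}\in(0,1)$ and put $a=\alpha_{\rm bh}n_{\rm cal}/m$. Let $\hat t$ be the smallest held-out score with $V(t)\le aR(t)$, or $\infty$ if there is none. Bashari et al. define
$$e_j^{\rm split}=(n_{\rm cal}+1)\frac{\mathbb I\{S(X_j)\ge\hat t\}}{1+V(\hat t)}.\tag{2}$$
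They assume that all inliers are exchangeable given the outliers. Their Theorem 3.2 states that any fixed weighted average $\bar e_j$ of (2) over runs satisfies $\sum_{j\in\mathcal H_0}\mathbb E[\bar e_j]\le m$.

## 3 Method

### 3.1 Derandomizing with tournament e-values

Draw independent runs $(T_k,\omega_k)$, $k\ge1$. For $i\in\mathcal D$, let $\mathcal K_i$ index the first $K$ runs with $i\notin T_k$. By Chernoff's bound, $\lceil2\kappa K\rceil$ runs suffice for all $i$ with probability at least $1-n\exp(-K/4)$. No other models are fitted.

For $i\in\mathcal D$ and $j\in\mathcal D_{\rm test}$, define
$$I_{ij}=\Big(\{X_i,X_j\},\ \{X_l\}_{l\in\mathcal D\setminus\{i\}},\ (X_l)_{l\in\mathcal D_{\rm test}\setminus\{j\}},\ \big(\{X_l\}_{l\in T_k},\omega_k\big)_{k\in\mathcal K_i}\Big).\tag{3}$$
Braces denote unordered sets, and the $K$ runs are renumbered $1,\dots,K$. Thus $I_{ij}$ determines $K$ fitted models, but does not say which of $X_i$ and $X_j$ is the test point.

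A *comparison rule* is any real-valued function $\psi_j(x,I)$. The numbers of *losses* and *draws* of test point $j$ are
$$\ell_j=\#\{i\in\mathcal D:\psi_j(X_i,I_{ij})>\psi_j(X_j,I_{ij})\},\qquad d_j=\#\{i\in\mathcal D:\psi_j(X_i,I_{ij})=\psi_j(X_j,I_{ij})\}.$$

**Assumption 3.1.** For each $j\in\mathcal H_0$, the observations indexed by $\mathcal D\cup\{j\}$ are exchangeable given the other test points.

This follows from the assumption of Bashari et al.

**Theorem 3.2.** *Under Assumption 3.1, take any learner, any $K$, any comparison rules, and any convex $f:\{0,\dots,n\}\to[0,\infty)$ with $\sum_r f(r)\le1$. Then*
$$e_j^f=\frac{n+1}{d_j+1}\sum_{r=\ell_j}^{\ell_j+d_j}f(r)\tag{4}$$
*satisfies $\mathbb E[e_j^f]\le1$ for every $j\in\mathcal H_0$. For any fixed $\Delta\ge1$, with $0^0=1$, the same bound holds for*
$$e_j=(n+1)\,\frac{(1-1/\Delta)^{\ell_j}}{\Delta+d_j}.\tag{5}$$

All proofs are in Supplementary Section S2. Inequality (1) gives the following consequence.

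**Corollary 3.3.** *Under Assumption 3.1, the eBH filter applied to (4) or (5) has $\mathrm{FDR}\le\alpha|\mathcal H_0|/m$.*

**Remark 3.4.** The e-value (2) is bounded by an instance of (5) with $\Delta=1$. Theorem 3.2 therefore implies the theorem reviewed in Section 2.2. The same reduction applies to the full-conformal e-values in Theorem 1 of Lee, Popov and Ren (2025).

**Remark 3.5.** A point with no losses and $r$ draws receives $(n+1)/(r+1)$ when $\Delta=1$. If its draws were counted as losses, it would receive $(n+1)f(r)$. For $r\le n/2$, Jensen's inequality bounds this by $(n+1)/(2r+1)$, whatever the convex $f$.

Formula (4) contains every construction of this kind that is exact for ordinary conformal scores.

**Proposition 3.6.** *Let $h\ge0$. Suppose that $(n+1)\mathbb E[h(\ell_j,d_j)]\le1$ for null $j$, under every comparison rule and every distribution satisfying Assumption 3.1. Suppose also that equality holds whenever $\psi_j(x,I)$ depends only on $x$. Then $(n+1)h$ has the form (4), with $f$ convex and $\sum_r f(r)=1$.*

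### 3.2 Leveraging data-driven aggregation

An *aggregator* takes an unordered reference sample, an unordered test sample and $K$ runs, and flags a subset of the test sample. It may use these inputs in any way.

*Rerun $i$* applies the aggregator to the runs in $\mathcal K_i$, after moving $X_i$ from the reference sample to the test sample. Let $F_i$ index the flagged points. The inputs of this rerun are functions of $I_{ij}$ for every $j$, so the indicator of being flagged is a comparison rule. It gives
$$\ell_j=\#\{i:i\in F_i,\ j\notin F_i\},\qquad d_j=\#\{i:\mathbb I\{i\in F_i\}=\mathbb I\{j\in F_i\}\}.\tag{6}$$
A test point flagged in every rerun receives $(n+1)/(\Delta+\#\{i:i\in F_i\})$. For $\Delta=1$, this has the form of (2), with the whole ensemble as the detector and the whole reference sample as the calibration set.

**Remark 3.7.** Theorem 3.6 of Bashari et al. allows the weight of a run to depend on its training sample and its unordered held-out scores. Its proof needs this property of the *normalized* weights. Their adaptive algorithm imposes it before normalization, which is not sufficient: Section S2 gives an example with $m=1$ and $\mathbb E[\bar e_j]=91/90$. Inside an aggregator, weights need no such restriction.

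### 3.3 Derandomizing by voting

We now specify the aggregator studied in Section 4. Fix $b>0$. In each run, a training point gets vote $0$, and a held-out point with index $x$ gets
$$v(x)=\min\{1,(1+g(x)/b)_+\},\qquad g(x)=\max_{t\le S(X_x)}\{aR(t)-V(t)\},$$
where $t$ ranges over the held-out scores. Every held-out point with score at least $\hat t$ gets vote $1$. The *frequency* $\hat\phi(x)$ is the average of the $K$ votes, multiplied by $\kappa$ if $x$ is a reference point.

Fix $\tau_0\in(0,1]$. A *library* is a list of candidates $(\tau_q,\rho_q)$, $q=1,\dots,Q$, with target sizes $\rho_1\ge\dots\ge\rho_Q>0$. Each threshold $\tau_q(x)\ge\tau_0$ is a function of $X_x$ and $\mathcal X$. Constant thresholds give ordinary voting. For a frequency function $\phi$, put
$$A_q(s)=\{x:\phi(x)\ge \mathrm e^{s}\tau_q(x)\},\qquad w=\frac{m}{\alpha n}.$$
Candidate $q$ is *$s$-feasible* for $\phi$ if
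$$|A_q(s)\cap\mathcal D_{\rm test}|\ge \mathrm e^{s}\rho_q\qquad\text{and}\qquad w\,|A_q(-s)\cap\mathcal D|\le \mathrm e^{-s}\rho_q.\tag{7}$$
In words, it reaches its target size with estimated false discovery proportion at most $\alpha$, with safety margin $s$. Feasibility at $s$ implies feasibility at every smaller value.

Given $\xi>0$, the *voting aggregator* selects the first candidate that is $\xi$-feasible for $\hat\phi$ and flags the test points in its set $A_q(\xi)$. It flags nothing if there is no such candidate. Each rerun uses its own labels, while the constants $a,\kappa,w$ keep their original values.

### 3.4 Tuning the hyper-parameters

FDR control holds for every fixed choice of $\alpha_{\rm bh}$, $b$, $\xi$, $\Delta$ and the library. These choices affect only power and stability. A larger $\Delta$ tolerates more disagreement between reruns, but requires more discoveries. Section 4 gives sufficient values, which we have not optimized.

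## 4 Power and stability

### 4.1 Setup and performance metrics

In Sections 4.1–4.3, the learner and data are arbitrary and fixed, $n\ge2$, and probabilities refer only to the runs. Let $\mathcal R$ be the output of eBH applied to (5) with the voting aggregator.

Define the limiting frequencies $\phi(j)=\mathbb E[v(j)]$ for test points and $\phi(i)=\kappa\mathbb E[v(i)]=\mathbb E[v(i)\mid i\notin T]$ for reference points. They lie in $[0,1]$ and do not depend on the order of the observations within either sample. From now on, $A_q(s)$ and feasibility refer to this $\phi$. Put
$$\Phi=\sum_{j\in\mathcal D_{\rm test}}\phi(j),\qquad M=\Phi+w\sum_{i\in\mathcal D}\phi(i).$$
Our benchmark is $r_{\rm split}=\mathbb E[R(\hat t)]$, the mean number of discoveries in one run at level $\alpha_{\rm bh}$. Clearly $\Phi\ge r_{\rm split}$. Since $V/n_{\rm cal}\le(V+1)/(n_{\rm cal}+1)$, the benchmark is at least the mean number of split-conformal BH or AdaDetect discoveries at that level.

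### 4.2 The effect of calibration

The first result says that the e-values essentially recover the candidate that would be selected with infinitely many runs.

**Theorem 4.1.** *Let $0<\xi\le1/2$ and $0<\delta\le\xi/3$. Suppose candidate $q$ is $(\xi+\delta)$-feasible and no earlier candidate is $(\xi-\delta)$-feasible. Put*
$$\Lambda=\frac{16\kappa^2}{\delta^2\tau_0^2}\Big(1+\frac{4M}{\delta\rho_q}\Big),$$
*and assume*
$$\rho_q\ge\frac4\delta,\qquad b\ge\frac{8\kappa(1+a)}{\delta\tau_0},\qquad\frac{2\Lambda}{\xi}\le\Delta\le\frac{\xi\rho_q}{2w}.\tag{8}$$
*Then, with probability at least $1-2N^2\exp\{-K\delta^2\tau_0^2/(32\kappa^2)\}$,*
$$A_q(\xi+\delta)\cap\mathcal D_{\rm test}\ \subseteq\ \mathcal R\ \subseteq\ A_q(\xi-\delta)\cap\mathcal D_{\rm test}.$$
*In particular, $|\mathcal R|\ge\rho_q$ on this event.*

### 4.3 The effect of derandomization

One explicit library competes with the single-split method for all learners at once.

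**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $0<\varepsilon\le1/20$, $\tau_0\in(0,1]$ and $\alpha_{\rm bh}\le \mathrm e^{-20\varepsilon}\alpha$, and put*
$$H=\Big(\frac{\kappa\log N}{\varepsilon\tau_0}\Big)^{C}.$$
*One can specify a library and constants $b,\Delta$ in advance so that the following holds for every learner and data set satisfying*
$$\Phi\ge H(1+w),\qquad\sum_{j\in\mathcal D_{\rm test}}\phi(j)\,\mathbb I\{\phi(j)<2\tau_0\}\le\varepsilon\Phi.\tag{9}$$
*For every $\xi\in[\varepsilon,2\varepsilon]$ outside a data-dependent set of Lebesgue measure at most $\varepsilon^2$, there are sets $\mathcal R^-\subseteq\mathcal R^+$, not depending on the runs, such that*
$$|\mathcal R^-|\ge \mathrm e^{-10\varepsilon}r_{\rm split},\qquad|\mathcal R^+\setminus\mathcal R^-|\le\varepsilon|\mathcal R^-|,$$
*and, for every $K\ge H$,*
$$\mathbb P(\mathcal R^-\subseteq\mathcal R\subseteq\mathcal R^+)\ge1-1/N.$$

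When $n$ and $m$ are comparable and the other parameters are fixed, the first condition in (9) requires only polylogarithmically many discoveries. The second says that very rarely selected points carry little of the total vote. It holds automatically if $r_{\rm split}\ge2\tau_0m/\varepsilon$. This yields a statement with no condition on the data.

**Corollary 4.3.** *In Theorem 4.2, take $\tau_0=\varepsilon^2/2$, and suppose $\min(m,\alpha n)\ge2H/\varepsilon$ and $K\ge H$. For every learner and data set, and for all but an $\varepsilon$ fraction of $\xi\in[\varepsilon,2\varepsilon]$,*
$$\mathbb P\big(|\mathcal R|\ge r_{\rm split}-10\varepsilon m\big)\ge1-1/N.$$

### 4.4 Comparison to averaged e-values

The closed eBH filter (Xu et al., 2025) may report a nonempty set $\mathcal R$ only if
$$\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\bar e_j\ge\frac{|\mathcal R\cap\mathcal S|}{\alpha|\mathcal R|}\quad\text{for all nonempty }\mathcal S\subseteq\mathcal D_{\rm test}.\tag{10}$$
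A nonempty eBH rejection set $\mathcal R_0$ always satisfies (10).

Conditionally calibrated eBH (Lee and Ren, 2024) applies eBH to boosted values in $\{0,\,m/(\alpha|\mathcal R_0\cup\{j\}|)\}$. We use the usual conformal conditioning, on the other test points and the unordered set $\{X_l\}_{l\in\mathcal D\cup\{j\}}$. By construction, the average of the boosted value over the $n+1$ choices of test point from this set is at most the corresponding average of $\bar e_j$.

Consider the following model, with $\alpha=0.1$, $n=m\to\infty$ and $n_{\rm cal}=\lceil n/2\rceil$. Observations are independent, and each has a coordinate $z\in[0,1]$. Let $G$ be the law of $\min(1,z_0/U)$, where $z_0=\mathrm e^{-2}$ and $U$ is uniform on $(0,1)$.

- Each test point is an outlier with probability $0.05$, in which case $z\sim G$.
- An inlier has $z\sim G$ with probability $0.005$, and $z=0$ otherwise.
- The score of point $x$ is $\beta_x+U_x$, where $\beta_x\sim\mathrm{Bernoulli}(z_x)$ and $U_x$ is uniform on $(0,1)$. The seed generates these variables independently across points and runs.

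The learner thus notices an unusual point with probability $z$.

**Proposition 4.4.** *In this model, each of the following has probability tending to one.*

1. *Split-conformal BH rejects at least $40\%$ of the outliers.*
2. *For any choice of $\alpha_{\rm bh}$, let $\bar e_j=\mathbb E[e_j^{\rm split}\mid\text{data}]$ be the fully averaged e-values. Then eBH, closed eBH and conditionally calibrated eBH reject nothing.*
3. *Take the aggregator that flags points with mean score above $(1+z_0)/2$, with $\Delta=1$ and $K/\log n\to\infty$. Then eBH applied to (5) rejects every outlier.*

Part 2 concerns filters applied to averaged e-values. It does not cover full-conformal methods that use the entire ensemble as their learner.

## 5 Discussion

Finite-sample FDR control does not require splits to be combined linearly. The reference points can calibrate any aggregation rule using models that have already been fitted. For voting, the stability needed for power comes from the subsampling itself.

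The power guarantee has limitations. Its constants are large, and we have not run numerical experiments. It compares numbers of discoveries at slightly different nominal levels, and it excludes a small set of values of $\xi$. Its library uses point-dependent thresholds, which can separate points of equal frequency but are harder to interpret than ordinary voting. Our output also need not contain that of Bashari et al. on each data set, and their method may be preferable when discoveries are few. None of these limitations affects FDR control. Removing the exceptional values of $\xi$ and finding the best rate in Theorem 4.2 remain open.

## References

- Bai, T. and Jin, Y. (2024). Optimized conformal selection. arXiv:2411.17983.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Bashari, M., Epstein, A., Romano, Y. and Sesia, M. (2023). Derandomized novelty detection with FDR control via conformal e-values. *NeurIPS*. arXiv:2302.07294.
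- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Bhattacharyya, A., Zhang, B. and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. *J. Comput. Syst. Sci.* 18.
- Hennhöfer, O. and Preisach, C. (2024). Leave-one-out-, bootstrap- and cross-conformal anomaly detectors. arXiv:2402.16388.
- Huo, Y., Wu, X., Zou, C. and Ren, H. (2025). Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- *Jackknife+: new insights, extensions and merging* (2026). arXiv:2612.13491.
- Kim, B., Xu, C. and Barber, R. F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. *NeurIPS*.
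- Landau, H. G. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15.
- Lee, J., Popov, I. and Ren, Z. (2025). Full conformal novelty detection. arXiv:2501.02703, version of October 2026.
- Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.
- Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.
- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.
- Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86.
- Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.
- Wang, R. (2024). Testing with p\*-values: between p-values, mid p-values, and e-values. *Bernoulli* 30.
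- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control. arXiv:2509.02517.

# Supplementary Material

## S1 Algorithmic details

**Algorithm S1: Aggregation with tournament e-values**

*Input:* data, learner, aggregator, $n_{\rm train}$, $K$, $\Delta$ and $\alpha$.

1. Draw runs until every reference point has been held out $K$ times. Fit one model per run and store its held-out scores.
2. For each $i\in\mathcal D$, relabel $X_i$ as a test point and apply the aggregator to the runs in $\mathcal K_i$. Record $F_i$.
3. For each test point, compute $\ell_j$ and $d_j$ by (6), and $e_j$ by (5).

*Output:* the eBH rejection set at level $\alpha$.

## S2 Mathematical proofs

### Proof of Theorem 3.2

*A deterministic inequality.* Consider $n+1$ players. Each pair plays one game, which may be drawn. Let player $u$ have $\ell_u$ losses and $d_u$ draws. We claim that
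$$\sum_u\frac1{d_u+1}\sum_{r=\ell_u}^{\ell_u+d_u}f(r)\le1.\tag{S1}$$
Order the players uniformly at random and award each drawn game to the earlier player. The resulting number of losses $L_u$ is uniform on $\{\ell_u,\dots,\ell_u+d_u\}$. Any $k$ players lose at least the $\binom k2$ games played among themselves, and the total number of losses is $\binom{n+1}2$. Hence $(0,1,\dots,n)$ majorizes $(L_u)$. Karamata's inequality, applied to the piecewise linear extension of $f$, gives $\sum_u f(L_u)\le\sum_r f(r)\le1$. Averaging over the ordering proves (S1).

*An exchangeable tournament.* Fix $j\in\mathcal H_0$ and let $B=\mathcal D\cup\{j\}$. Independently of the data, draw i.i.d. pairs $(\tilde T_k,\tilde\omega_k)$, where $\tilde T_k$ is a uniform subset of $B$ of size $n_{\rm train}$ and $\tilde\omega_k$ is a seed. The pairs with $j\notin\tilde T_k$ form an i.i.d. sequence of runs. We may take these to be the runs used by the method.

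Let $u,u'\in B$ be distinct. Since $n_{\rm train}\le n-1$, almost surely infinitely many $\tilde T_k$ avoid both. Define $\tilde I_{uu'}$ as in (3), using the set $\{X_u,X_{u'}\}$, the remaining observations in $B$, the test points other than $j$, and the first $K$ pairs avoiding both $u$ and $u'$. Then $\tilde I_{uu'}=\tilde I_{u'u}$, and $\tilde I_{ij}=I_{ij}$ for $i\in\mathcal D$.

Decide the game between $u$ and $u'$ by comparing $\psi_j(X_u,\tilde I_{uu'})$ with $\psi_j(X_{u'},\tilde I_{uu'})$. Player $j$ then has exactly the counts $\ell_j,d_j$ of Section 3.1.

For a permutation $\sigma$ of $B$, replace each $X_l$, $l\in B$, by $X_{\sigma(l)}$, and each $\tilde T_k$ by $\sigma^{-1}(\tilde T_k)$. By Assumption 3.1, this preserves the joint law. It also sends $\tilde I_{uu'}$ to $\tilde I_{\sigma(u)\sigma(u')}$. The pairs $(\ell_u,d_u)$ are therefore identically distributed, and taking expectations in (S1) gives $\mathbb E[e_j^f]\le1$.

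*The geometric choice.* Put $\lambda=1/\Delta$ and $f(r)=\lambda(1-\lambda)^r$. This function is convex and sums to at most one. Since $(1-\lambda)^d\le(1+d\lambda)^{-1}$,
$$\frac1{d+1}\sum_{r=\ell}^{\ell+d}f(r)=(1-\lambda)^\ell\,\frac{1-(1-\lambda)^{d+1}}{d+1}\ge(1-\lambda)^\ell\frac{\lambda}{1+d\lambda}.$$
Thus (5) is at most $e_j^f$. ∎

### Proof of Remark 3.4

Condition on the split and the seed. Regard $\mathcal D_{\rm cal}$ as the reference sample and the training observations as additional test points, so that their values belong to $I_{ij}$. For a null $j$, the exchangeability in Assumption 3.1 still holds. Let $\tilde t$ be the smallest held-out score $t$ such that
$$\#\{l\in\mathcal D_{\rm cal}\cup\{j\}:S(X_l)\ge t\}-1\le a\big(1+\#\{l\in\mathcal D_{\rm test}\setminus\{j\}:S(X_l)\ge t\}\big),$$
or $\infty$ if there is none. Both $S$ and $\tilde t$ are symmetric in $\mathcal D_{\rm cal}\cup\{j\}$, so $\mathbb I\{S(x)\ge\tilde t\}$ is a comparison rule.

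For $t\le S(X_j)$, the displayed inequality is $V(t)\le aR(t)$. Hence $S(X_j)\ge\hat t$ implies $\tilde t=\hat t$, $\ell_j=0$ and $d_j=V(\hat t)$. In that case (2) equals (5) with $\Delta=1$. Otherwise (2) is zero.

The full-conformal e-values have the form (2) with $\mathcal D_{\rm cal}=\mathcal D$ and scores symmetric in $\mathcal D\cup\{j\}$. Their stopping criterion is also a function of $V(t)$ and $R(t)$, so the same substitution applies. ∎

### Proof of Proposition 3.6

Let the observations in $\mathcal D\cup\{j\}$ be a uniformly random permutation of $n+1$ fixed points, and fix the other test points. A comparison rule sees the unordered pair being compared, so it can realize any table of game outcomes on these points. For such a table, $(n+1)\mathbb E[h(\ell_j,d_j)]=\sum_u h(\ell_u,d_u)$.

Set $f(r)=h(r,0)$. A strict ranking gives $\sum_r f(r)=1$. Tying the players with $\ell,\dots,\ell+d$ losses preserves equality, so $(d+1)h(\ell,d)=\sum_{r=\ell}^{\ell+d}f(r)$. Finally, start from a strict ranking and reverse the game between the players with $r-1$ and $r+1$ losses. Both now have $r$ losses, so validity gives $2f(r)\le f(r-1)+f(r+1)$. ∎

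### The example in Remark 3.7

Take $n=2$, $m=1$, $n_{\rm cal}=1$ and two independent runs. Let the data be a uniformly random permutation of $(0,1,2)$. The model trained on $t\in\{0,1,2\}$ scores $t+1$ above $t+2$, modulo $3$, and has unnormalized weight $2^t$.

For test value $x$, the e-value (2) equals $2$ if $t\equiv x-1$, and $0$ otherwise. With probability $1/2$ the two splits coincide, and the conditional mean of $\bar e_j$ is $1$. Otherwise, for $x=0,1,2$, the run with e-value $2$ has normalized weight $2/3$, $1/5$ and $2/3$, respectively. Hence
$$\mathbb E[\bar e_j]=\frac12+\frac12\cdot\frac23\Big(\frac23+\frac15+\frac23\Big)=\frac{91}{90}.$$

### A stability lemma

The following is a version of the bagging inequality of Soloff, Barber and Willett (2024). We include its short proof.

**Lemma S1.** *Every square-integrable function $Y$ of a run satisfies*
$$\sum_{i\in\mathcal D}\big(\mathbb E[Y\mid i\notin T]-\mathbb E[Y]\big)^2\le\kappa\operatorname{Var}(Y).$$

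*Proof.* Put $Z_i=\mathbb I\{i\notin T\}$ and $c_i=\operatorname{Cov}(Y,Z_i)$. The left side equals $\kappa^2\|c\|^2$. The covariance matrix of $Z$ is an orthogonal projection multiplied by $\frac n{n-1}\kappa^{-1}(1-\kappa^{-1})$, which is at most $\kappa^{-1}$. Therefore
$$\|c\|^2=\operatorname{Cov}(Y,c^\top Z)\le\|c\|\sqrt{\operatorname{Var}(Y)/\kappa},$$
which gives the claim. ∎

### Proof of Theorem 4.1

Write $\rho=\rho_q$, $\gamma=\delta\tau_0/8$ and $L=16\kappa^2/(\delta\tau_0)^2$. Let $\hat\phi_i$ denote the frequencies in rerun $i$, and $\hat A_{i,q'}(s)$ the corresponding sets.

*Step 1: sampling and relabeling errors.* Let $c_x=1$ for test points and $c_x=\kappa$ for reference points. Define
$$\phi_i(x)=c_x\mathbb E[v(x)\mid i\notin T]\quad(x\ne i),\qquad\phi_i(i)=\phi(i).$$
These would be the means of $\hat\phi_i(x)$ if votes were computed with the original labels.

Relabeling a held-out point leaves all scores unchanged, and changes $aR(t)-V(t)$ by at most $1+a$. Its effect on each frequency through the votes is therefore at most $\kappa(1+a)/b\le\gamma$.

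The runs in $\mathcal K_i$ are i.i.d. from the law of a run given $i\notin T$. Hoeffding's inequality and a union bound show that
$$|\hat\phi_i(x)-\phi_i(x)|\le2\gamma\quad\text{for all }i,x,$$
with probability at least $1-2N^2\exp(-2K\gamma^2/\kappa^2)$. This is the probability in the theorem. We work on this event.

*Step 2: few reruns are influential.* Say that $i$ *moves* $x$ if $|\phi_i(x)-\phi(x)|>2\gamma$. No point moves itself. Since $\operatorname{Var}(c_xv(x))\le\kappa\phi(x)$, Lemma S1 shows that $x$ is moved by at most $\kappa^2\phi(x)/(4\gamma^2)=L\phi(x)$ indices.

If $i$ does not move $x$, then $|\hat\phi_i(x)-\phi(x)|\le\delta\tau_0/2$. Also $\mathrm e^{-\xi-\delta}\ge \mathrm e^{-2/3}>1/2$. Hence, for every candidate $q'$ and for $s=\pm\xi$,
$$x\in A_{q'}(s+\delta)\ \Longrightarrow\ x\in\hat A_{i,q'}(s)\ \Longrightarrow\ x\in A_{q'}(s-\delta).\tag{S2}$$

Give test points mass $1$ and reference points mass $w$. Call $i$ *bad* if the points it moves have total mass above $\delta\rho/4$. Summed over $i$, the moved mass is at most $LM$. So at most $4LM/(\delta\rho)$ indices are bad.

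*Step 3: all other reruns select $q$.* Conditions (8) imply $\max(1,w)\le\delta\rho/4$, because $\rho/w\ge4\Lambda/\xi^2\ge4/\delta$. Suppose $i$ is not bad, and let $q'\le q$, so that $\rho_{q'}\ge\rho$. The moved points and the relabeled point together affect either left side of (7) by at most $\delta\rho_{q'}/2$. All other points obey (S2). Changing $s$ from $\xi$ to $\xi\pm\delta$ changes either right side of (7) by at least $\delta\rho_{q'}/2$. Consequently,
$$q'\text{ is }(\xi+\delta)\text{-feasible}\ \Longrightarrow\ q'\text{ is }\xi\text{-feasible in rerun }i\ \Longrightarrow\ q'\text{ is }(\xi-\delta)\text{-feasible}.$$
By the hypothesis on $q$, rerun $i$ selects $q$.

*Step 4: the lower inclusion.* For any test point $j$, at most $L+4LM/(\delta\rho)=\Lambda$ indices are bad or move $j$. Suppose $j\in A_q(\xi+\delta)$. Every remaining rerun flags $j$, so it produces no loss. It produces a draw only if $i$ is flagged too, which by (S2) requires $i\in A_q(\xi-\delta)\subseteq A_q(-\xi)$. Feasibility gives
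$$\ell_j\le\Lambda,\qquad d_j\le\Lambda+\mathrm e^{-\xi}\rho/w.$$
By (8) and $\xi\le1/2$,
$$(1-1/\Delta)^{\ell_j}\ge1-\xi/2\ge \mathrm e^{-\xi},\qquad\Delta+\Lambda\le\tfrac54\Delta\le\tfrac58\,\xi\rho/w\le(1-\mathrm e^{-\xi})\rho/w.$$
Thus $e_j\ge nw/(\mathrm e^{\xi}\rho)=m/(\alpha \mathrm e^{\xi}\rho)$. There are at least $\mathrm e^{\xi}\rho$ such test points, so eBH rejects them all.

*Step 5: the upper inclusion.* If $j\notin A_q(\xi-\delta)$, at most $\Lambda$ reruns flag it, so $\ell_j+d_j\ge n-\Lambda$. Using $(1-1/\Delta)^\ell\le(1+\ell/\Delta)^{-1}$ and $\Delta\ge4\Lambda\ge\Lambda+1$,
$$e_j\le\frac{n+1}{\Delta+\ell_j+d_j}\le1.$$
Rejection requires $e_j\ge1/\alpha>1$, so $j\notin\mathcal R$. ∎

### Proof of Theorem 4.2

*Step 1: the library and constants.* Let $\pi(x)\in\{1,\dots,N\}$ be the lexicographic rank of $X_x$ in $\mathcal X$. Let $\mathcal P$ consist of the $P=\lceil8\log_2N/(\varepsilon^3\tau_0^2)\rceil$ smallest primes above $1/(\varepsilon\tau_0)$. For $p\in\mathcal P$ and $c_1,c_2\in\{0,\dots,p-1\}$, define
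$$\tau(x)=\max\Big\{\tau_0,\ \frac{(c_1\pi(x)+c_2)\bmod p}{p}\Big\}.$$
Pair every such threshold with every target $\mathrm e^{l\varepsilon}$, for integers $0\le l\le(\log m)/\varepsilon$. List the resulting $Q$ candidates in a fixed order with nonincreasing targets. Set
$$\delta=\frac{\varepsilon^3\tau_0}{6Q},\qquad b=\frac{8\kappa(1+a)}{\delta\tau_0},\qquad\Delta=\frac{32\kappa^2}{\varepsilon\delta^2\tau_0^2}\Big(1+\frac{16}\delta\Big).$$

The $k$-th prime is $O(k^2)$, so $Q$, $1/\delta$ and $\Delta$ are bounded by fixed powers of $\kappa\log N/(\varepsilon\tau_0)$. Moreover $w\kappa a=\alpha_{\rm bh}/\alpha\le1$, so $w\kappa b\le8\kappa^2(1+w)/(\delta\tau_0)$. For a large enough universal $C$, the conditions $\Phi\ge H(1+w)$ and $K\ge H$ therefore imply
$$\Phi\ge\max\Big\{\frac8{\varepsilon^3\tau_0},\ \frac8\delta,\ \frac{2w\kappa b}\varepsilon,\ \frac{4w\Delta}\varepsilon\Big\},\qquad K\ge\frac{32\kappa^2\log(2N^3)}{\delta^2\tau_0^2}.\tag{S3}$$

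*Step 2: reference points receive few votes.* In a fixed run, the vote of a held-out point is the fraction of $c\in[0,b]$ for which $g(x)\ge-c$. For each $c$, the set $\{x:g(x)\ge-c\}$ is either empty or consists of the held-out points with score at least some $t$ satisfying $V(t)\le aR(t)+c$. Averaging over $c$ gives
$$\sum_{i\in\mathcal D}v(i)\le a\sum_{j\in\mathcal D_{\rm test}}v(j)+b.$$
Take expectations and multiply by $w\kappa$. By (S3) and $\varepsilon\le1/20$,
$$w\sum_{i\in\mathcal D}\phi(i)\le\big(\mathrm e^{-20\varepsilon}+\varepsilon/2\big)\Phi\le \mathrm e^{-18\varepsilon}\Phi.\tag{S4}$$
In particular, $M\le2\Phi$.

*Step 3: a large candidate is feasible.* For this step only, draw $p$ uniformly from $\mathcal P$, and then $c_1,c_2$ independently and uniformly. Since $1/p\le\varepsilon\tau_0$,
$$\mathbb P(\tau(x)\le y\mid p)\le(1+\varepsilon)y\quad(y\ge0),\qquad\mathbb P(\tau(x)\le y\mid p)\ge y\quad(\tau_0\le y\le1).$$
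Given $p$, the thresholds of distinct points $x,x'$ are independent unless $p$ divides $\pi(x)-\pi(x')$. At most $\log_2N$ primes do so.

Let $J=\{j\in\mathcal D_{\rm test}:\phi(j)\ge2\tau_0\}$, so that $|J|\le\Phi/\tau_0$. Define
$$Y=\#\{j\in J:\tau(j)\le \mathrm e^{-3\varepsilon}\phi(j)\},\qquad Z=w\,\#\{i\in\mathcal D:\tau(i)\le \mathrm e^{3\varepsilon}\phi(i)\}.$$
By (9), $\mathbb E[Y\mid p]\ge(1-4\varepsilon)\Phi$. Also $\mathbb E[\operatorname{Var}(Y\mid p)]\le|J|+|J|^2\log_2N/P$. Chebyshev's inequality, applied given $p$, yields
$$\mathbb P\big(Y<(1-5\varepsilon)\Phi\big)\le\frac1{\varepsilon^2\tau_0\Phi}+\frac{\log_2N}{\varepsilon^2\tau_0^2P}\le\frac\varepsilon4.$$
By (S4), $\mathbb E[Z]\le \mathrm e^{-14\varepsilon}\Phi$. Markov's inequality gives $\mathbb P(Z>\mathrm e^{-13\varepsilon}\Phi)\le \mathrm e^{-\varepsilon}<1-\varepsilon/4$.

Hence some threshold in the library has both $Y\ge(1-5\varepsilon)\Phi\ge \mathrm e^{-6\varepsilon}\Phi$ and $Z\le \mathrm e^{-13\varepsilon}\Phi$. Since $2\le\Phi\le m$, some target lies in $[\mathrm e^{-10\varepsilon}\Phi,\mathrm e^{-9\varepsilon}\Phi]$. This threshold and target form a $3\varepsilon$-feasible candidate.

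*Step 4: the exceptional set.* Let $s_q$ be the supremum of the values $s$ for which candidate $q$ is $s$-feasible. Exclude every $\xi$ within distance $\delta$ of some $s_q$. This removes measure at most $2\delta Q$.

Next put
$$\Gamma(\xi)=\sum_q\big|\mathcal D_{\rm test}\cap A_q(\xi-\delta)\setminus A_q(\xi+\delta)\big|.$$
For $\xi\ge\varepsilon>\delta$, only the at most $\Phi/\tau_0$ test points with $\phi(j)\ge\tau_0$ can contribute. Each pair $(q,j)$ contributes on an interval of length at most $2\delta$. Thus $\int_\varepsilon^{2\varepsilon}\Gamma\le2\delta Q\Phi/\tau_0$.

Exclude also those $\xi$ with $\Gamma(\xi)>\varepsilon\Phi/2$. By Markov's inequality, they have measure at most $4\delta Q/(\varepsilon\tau_0)$. The total excluded measure is at most $6\delta Q/(\varepsilon\tau_0)=\varepsilon^2$.

*Step 5: conclusion.* For any remaining $\xi$, let $q$ be the first candidate with $s_q>\xi$. By Step 3 it exists, and $\rho_q\ge \mathrm e^{-10\varepsilon}\Phi\ge\Phi/2$. By Step 4 it is $(\xi+\delta)$-feasible, and no earlier candidate is $(\xi-\delta)$-feasible.

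Since $M/\rho_q\le4$ and $\xi\ge\varepsilon$, the choice of $\Delta$ gives $2\Lambda/\xi\le\Delta$. The other conditions in (8) follow from (S3) and the choice of $b$. Theorem 4.1 applies, with failure probability at most $1/N$ by (S3). Take
$$\mathcal R^-=A_q(\xi+\delta)\cap\mathcal D_{\rm test},\qquad\mathcal R^+=A_q(\xi-\delta)\cap\mathcal D_{\rm test}.$$
Then $|\mathcal R^-|\ge\rho_q\ge \mathrm e^{-10\varepsilon}r_{\rm split}$, and $|\mathcal R^+\setminus\mathcal R^-|\le\varepsilon\Phi/2\le\varepsilon|\mathcal R^-|$. ∎

### Proof of Corollary 4.3

The claim is trivial if $r_{\rm split}<\varepsilon m$. Otherwise $\Phi\ge\varepsilon m\ge H(1+w)$, and the sum in (9) is at most $2\tau_0m=\varepsilon^2m\le\varepsilon\Phi$. Theorem 4.2 applies, and $\mathrm e^{-10\varepsilon}r_{\rm split}\ge r_{\rm split}-10\varepsilon m$. ∎

### Proof of Proposition 4.4

The law $G$ has mean $z_0(1+\log(1/z_0))=3z_0>0.4$, and $\sup_y y\,G([y,1])=z_0$. A test point has $z>0$ with probability $\nu=0.05+0.95\cdot0.005=0.05475$.

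*Part 1.* At score threshold $1$, the BH estimate of the false discovery proportion converges in probability to $0.005/\nu<0.1$. With probability tending to one, BH therefore rejects every test point with $\beta_j=1$. The proportion of outliers with $\beta_j=1$ converges to $3z_0$.

*Part 2.* By the proof of Remark 3.4, with $0/0=0$,
$$e_j^{\rm split}\le(n_{\rm cal}+1)\frac{\mathbb I\{S(X_j)\ge\tilde t\}}{\#\{l\in\mathcal D_{\rm cal}\cup\{j\}:S(X_l)\ge\tilde t\}},$$
where $\tilde t$ is symmetric in the scores of $\mathcal D_{\rm cal}\cup\{j\}$.

For $c\in\{0,1\}$, let $n_c$ count the calibration points with $\beta_i=c$. Given the data, the split and all the $\beta_x$, the score of $j$ is exchangeable with $n_{\beta_j}$ calibration scores. The corresponding fractions in the display sum to at most one. The conditional mean of $e_j^{\rm split}$ is therefore at most $(n_{\rm cal}+1)/(1+n_{\beta_j})$. Consequently,
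$$\bar e_j\le z_jW_1+W_0,\qquad W_c=\mathbb E\Big[\frac{n_{\rm cal}+1}{1+n_c}\ \Big|\ \text{data}\Big].$$

Unconditionally, $n_c$ is binomial with success probability $\theta_c$, where $\theta_1=0.015z_0$ and $\theta_0=1-\theta_1$. The ratio $(n_{\rm cal}+1)/(1+n_c)$ converges in probability to $1/\theta_c$ and has mean at most $1/\theta_c$. It therefore converges in $L^1$, and so does $W_c$. By the Glivenko–Cantelli theorem,
$$D:=\sup_{y\in[0,1]}y\,\#\{j\in\mathcal D_{\rm test}:z_j\ge y\}=(\nu z_0+o_P(1))\,m.$$

Take any nonempty $\mathcal R$. Let $\mathcal R'$ consist of its $\lceil|\mathcal R|/2\rceil$ points with smallest $z_j$, and let $y=\max_{j\in\mathcal R'}z_j$. At least $|\mathcal R|-|\mathcal R'|+1\ge|\mathcal R'|$ test points have $z_j\ge y$, so $\sum_{j\in\mathcal R'}z_j\le D$. Let $\mathcal S$ be the union of $\mathcal R'$ and the test points with $z_j=0$. Uniformly in $\mathcal R$,
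$$\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\bar e_j\le W_0+\frac{W_1D}{\#\{j:z_j=0\}}\ \xrightarrow{P}\ \frac1{\theta_0}+\frac{\nu}{0.015(1-\nu)}<4.9.$$
The right side of (10) is at least $1/(2\alpha)=5$. With probability tending to one, neither eBH nor closed eBH rejects anything.

On that event, each conditionally calibrated value belongs to $\{0,m/\alpha\}$. Apply Remark 3.4 to a uniformly random permutation of the observations in $\mathcal D\cup\{j\}$. It shows that $\bar e_j$ averages to at most one over the $n+1$ choices of test point. Every boosted value is thus at most $n+1<m/\alpha$, and must be zero.

*Part 3.* Given the data, the score of $x$ has mean $z_x+1/2$, with $z_x\in\{0\}\cup[z_0,1]$. By Hoeffding's inequality and a union bound, with probability tending to one every rerun flags exactly its test points with $z_x>0$. Each of the $(\nu+o_P(1))m$ test points with $z_j>0$ then has
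$$e_j=\frac{n+1}{1+\#\{i\in\mathcal D:z_i>0\}}=200+o_P(1).$$
Since $200>1/(\alpha\nu)$, eBH rejects all of them. They include every outlier. ∎
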